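# EPI-CONSISTENCY OF STOCHASTIC LINEAR PROGRAMS WITH RANDOM RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which distributions of the data make the sample approximations of a stochastic linear program epi-consistent when the recourse matrix is random and the second stage may be infeasible. Each random variable is assumed to enter the coefficient matrix affinely and with rank at most one, for instance in a single row or column. For independent variables with a common bounded unimodal density and finite mean, the answer is exact. Every such program whose expected cost is finite on its nonempty feasible set is epi-consistent if and only if each tail of the law is eventually heavier than every stretched exponential. The uniform and lognormal laws pass this test; the normal and exponential laws fail it. For a class of possibly dependent data that includes the uniform and lognormal cases, it suffices that the negative part of the cost be integrable at each feasible point. No integrable minorant need exist.

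**Keywords:** epi-convergence, random recourse, induced constraints, sample average approximation, semialgebraic functions

## 1. Introduction.

Consider the two-stage program

$$\text{minimize } c'x+\int Q(\xi,x)P(d\xi)\ \text{ over all } x\in K_1, \tag{1.1}$$

where $K_1\subset\mathbb R^n$ is a polyhedron, $\xi=(q,W,T,h)$, and

$$Q(\xi,x)=\inf\{q'y \mid Wy=Tx-h,\ y\ge0\}. \tag{1.2}$$

Its sample approximations replace $P$ by the empirical measure of independent observations $\xi_1,\dots,\xi_\nu$. They are *epi-consistent* if their objectives epi-converge almost surely to the true one. King and Wets [**9**] proved this when $W$ is fixed, the products $q_ih_j$ and $q_iT_{jk}$ are integrable, and the expected cost is finite at one point of $K_1$. Their theorem allows the second stage to be infeasible, and it needs no interior point. We ask which distributions give such a theorem when $W$ is random.

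A small problem shows that the distribution matters. Take $K_1=[0,1]^2$, first stage cost $x_2/2$, and

$$Q(\xi,x)=\inf\{-y \mid |\zeta_1y|\le x_1,\ \zeta_0x_1\le x_2,\ y\ge0\}, \tag{1.3}$$

with $\zeta_0,\zeta_1$ independent. If $\zeta_0$ is unbounded above, feasibility forces $x_1=0$, and the solution is the origin. With Student variables, the sample solutions converge almost surely to the origin. With standard normal variables, they converge almost surely to $(0,1)$, the worst feasible point, and the sample optimal values tend to $-\infty$.

In this paper we locate the boundary between these behaviors, for programs in which each random variable enters the coefficient matrix with rank at most one. Theorem 3.4 proves epi-consistency under upper and lower bounds on the joint density. For uniform, lognormal or Student data, it asks only that the program be feasible and that the expected cost be a well-defined integral, not $-\infty$, at each feasible point. Theorem 4.1 treats independent variables with a common bounded unimodal density and finite mean. It gives a necessary and sufficient condition on the tails for all programs with finite expected cost on a nonempty feasible set to be epi-consistent. For normal data, a reweighted sample restores epi-consistency (Corollary 3.5).

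The proof compares two rates. The simplex multipliers of (1.2) are typically not integrable, but the rank condition keeps their sample averages below a power of $\log\nu$. If the tails are not too thin, the sampled feasible sets approach the true one faster than any power of $1/\log\nu$. A sample solution then gains nothing in the limit by being slightly infeasible. If a tail is too thin, one can build a program in which it gains without bound.

The epigraphical strong laws in [**9**], Artstein and Wets [**1**], and Hess [**8**] require an integrable minorant, at least locally. A classical relaxation asks this only of the average of a fixed number of observations; see Perlman [**13**]. Neither condition holds at any feasible point of (1.3) with Student data (Example 4.2). The uniform laws of Pflug, Ruszczyński and Schultz [**14**] concern finite-valued costs. Liu [**11**], Chen and Luedtke [**6**], and Lam and Li [**10**] bound the probability that a sample solution has no feasible recourse. That probability tends to zero in (1.3) with normal data, although the solutions go to the wrong point. Walkup and Wets [**16**] already observed that a random $W$ can make the expected cost infinite at an almost surely feasible point. The idea of turning a lower bound on violation probabilities into a bound on the optimal value comes from scenario optimization; see [**12**], where a Slater point is assumed.

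## 2. Epi-consistency without an Integrable Minorant.

Our terminology is that of Rockafellar and Wets [**15**]. For a normal integrand $f$, write

$$Ef(x)=\int f(\xi,x)P(d\xi),\qquad E^\nu f(x)=\frac1\nu\sum_{i=1}^\nu f(\xi_i,x).$$

We set $Ef(x)=+\infty$ if $f(\xi,x)=+\infty$ with positive probability. We write $f^-=\max\{-f,0\}$, and $\delta_K$ for the function equal to $0$ on $K$ and $+\infty$ elsewhere. Balls are closed, and $C$ denotes a constant that may change from line to line.

**Definition.** The sequence $\{E^\nu f\}$ is *epi-consistent with limit* $Ef$ if, with probability one, the following holds for every $x$: $\liminf E^\nu f(x^\nu)\ge Ef(x)$ for all sequences $x^\nu\to x$, and $\limsup E^\nu f(x^\nu)\le Ef(x)$ for some such sequence.

If $f$ is convex and $Ef$ is proper with a nonempty bounded set of minimizers, epi-consistency implies that the optimal values converge and the sample solutions approach that set ([**15**], 7.32 and 7.33). We start from the following strong law.

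**Proposition 2.1.** *([**1**], Theorem 2.3) Let $g$ be a normal integrand such that $\sup_{x\in B}g^-(\xi,x)$ is integrable for every ball $B$. Then $Eg$ is lower semicontinuous, and $\{E^\nu g\}$ is epi-consistent with limit $Eg$.*

Suppose that $f(\xi,\cdot)$ is convex with closed domain, and put

$$K=\{x\mid f(\xi,x)<\infty \text{ a.s.}\},\qquad K^\nu=\bigcap_{i\le\nu}\operatorname{dom}f(\xi_i,\cdot).$$

The *feasible set* $K$ is closed and convex. Using a countable dense subset of $K$, one sees that $K\subset\operatorname{dom}f(\xi,\cdot)$ almost surely. When $K\ne\emptyset$, let

$$e^\nu(B)=\sup\{d(x,K)\mid x\in K^\nu\cap B\}.$$

The next lemma asks for a minorant only on $K$.

**Lemma 2.2.** *Let $f$ be a convex normal integrand with $K\ne\emptyset$. Suppose that, almost surely, $f(\xi,\cdot)$ has closed domain and is finite and Lipschitz on it, with measurable constant $L(\xi)\ge1$. Suppose that for every ball $B$ meeting $K$,*

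$$\sup_{x\in K\cap B}f^-(\xi,x)\ \text{ is integrable}, \tag{2.1}$$

$$e^\nu(B)\,E^\nu L\to0\quad\text{a.s.} \tag{2.2}$$

*Then $\{E^\nu f\}$ is epi-consistent with limit $Ef$.*

**Proof.** Proposition 2.1 applies to $g=f+\delta_K$, and $Eg=Ef$. Since $E^\nu f\le E^\nu g$, the limsup inequality follows.

For the liminf inequality, fix a sample on which $E^\nu g$ epi-converges, $K\subset K^\nu$ for all $\nu$, and (2.2) holds for a sequence of balls increasing to $\mathbb R^n$. Let $x^\nu\to x$. Only the indices with $x^\nu\in K^\nu$ matter. For these, let $y^\nu$ be the projection of $x^\nu$ on $K$. If $B$ contains the sequence, then $|x^\nu-y^\nu|\le e^\nu(B)\to0$, and

$$E^\nu f(x^\nu)\ge E^\nu g(y^\nu)-e^\nu(B)\,E^\nu L .$$

The liminf of the right side is at least $Ef(x)$. $\square$

We shall verify both conditions by semialgebraic geometry, using these facts from [**4**], Chapter 2. Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic set has a null boundary, so it has positive measure only if it has interior points. A semialgebraic function is continuous off a closed semialgebraic null set. A real-valued semialgebraic function of $r>0$ is bounded near $0$ by a power of $1/r$.

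One lemma needs three further results.

* A compact semialgebraic set of dimension $s$ is the image of a compact real analytic manifold of dimension $s$ under an analytic map ([**3**], Theorem 0.1).
* The fibers of an analytic map on a compact analytic manifold have a bounded number of components ([**3**], Theorem 3.14).
* Let $F\not\equiv0$ be analytic near a point of $\mathbb R^s$. There is a proper analytic map $\sigma$ from an $s$-dimensional manifold onto a neighborhood of the point, which is an isomorphism off the zeros of $F$, with the following property: in suitable local coordinates, $F\circ\sigma$ and the Jacobian of $\sigma$ are monomials times nonvanishing analytic functions (Hironaka's theorem; see [**17**], Theorem 2.3).

The use of the last result to decide integrability goes back at least to Atiyah [**2**].

**Lemma 2.3.** *Let $U\subset\mathbb R^s$ be bounded and semialgebraic, and let $L:U\to[1,\infty)$ and $\psi:U\to(0,1]$ be semialgebraic. Suppose that*

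$$\int_U L^\beta\,dv<\infty\ \text{ for all }\beta<1,\qquad \int_{\{\psi\ge\varepsilon\}}L\,dv<\infty\ \text{ for all }\varepsilon>0. \tag{2.3}$$

*Then $\int_U\psi L\,dv<\infty$.*

**Proof.** After removing a null set, we may assume that $U$ is open and nonempty and that $L,\psi$ are continuous. The closure of the graph of $(1/L,\psi)$ is compact and has dimension $s$. Write it as the image of a compact analytic manifold $X$ under an analytic map $(\varphi,\ell,\omega)$, where $\varphi$ takes values in $\mathbb R^s$. Let $J$ be the Jacobian of $\varphi$ in local coordinates.

Discard the components of $X$ on which $\varphi$ has rank less than $s$ everywhere; their images under $\varphi$ are null. Almost everywhere on the rest, $J\neq0$ and $\varphi\in U$, and therefore $\ell=1/L(\varphi)$ and $\omega=\psi(\varphi)$. Almost every point of $U$ has at least one, and at most a fixed number, of regular preimages. Hence a nonnegative function is integrable on $U$ exactly when its pullback, multiplied by $|J|$, is locally integrable on $X$.

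Apply Hironaka's theorem to $\ell\omega J$ near each point of $X$. Factors of a monomial are again monomials up to nonvanishing functions. By compactness and properness, it is therefore enough to work near the origin of a chart in which $\ell$, $\omega$ and the Jacobian of the composite map are comparable in absolute value to

$$\prod|t_i|^{l_i},\qquad \prod|t_i|^{w_i},\qquad \prod|t_i|^{j_i},$$

with nonnegative exponents. We must show that $j_i-l_i+w_i>-1$ for each $i$.

The first condition in (2.3) gives $j_i-\beta l_i>-1$ for every $\beta<1$, so $j_i-l_i\ge-1$. This settles the case $w_i>0$. If $w_i=0$, then $\omega$ is bounded away from zero on a box where $t_i$ is near $0$ and the other coordinates stay away from $0$. The second condition in (2.3) then gives $j_i-l_i>-1$. $\square$

## 3. Application to Random Recourse Problems.

From now on,

$$f(\xi,x)=c'x+Q(\xi,x)+\delta_{K_1}(x),$$

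and $\xi$ is an affine function of a random vector $\zeta=(\zeta_1,\dots,\zeta_s)$ with density $p$. The data have *rank one* if

$$H(\zeta):=\begin{pmatrix}q'&0\\ W&T\end{pmatrix}=H_0+\sum_{j=1}^s\zeta_jH_j,\qquad \operatorname{rank}H_j\le1\ \ (j\ge1). \tag{3.1}$$

This holds if each $\zeta_j$ occurs in only one row or only one column of $H$. In particular, any set of entries may be declared to be distinct random variables, with the others fixed. No rank condition is placed on $h$.

The substitution $\zeta_j=v_j/(1-|v_j|)$ is semialgebraic, and it carries $\mathbb R^s$ to the cube $\Omega=(-1,1)^s$. We regard functions of $\zeta$ as functions of $v$ whenever convenient. The density of $v$ is

$$p^*=p(\zeta)\prod_j(1+|\zeta_j|)^2 .$$

We assume that

$$p^*\ \text{ is bounded}, \tag{3.2}$$

and that there is a semialgebraic function $\lambda$, with values in $[0,1]$, such that $p^*=0$ on $\{\lambda=0\}$ and

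$$\text{for every }\gamma>0,\qquad p^*\ge\exp(-t^\gamma)\ \text{ on }\{\lambda\ge1/t\}\ \text{ for all large }t. \tag{3.3}$$

For one conclusion we also assume that

$$p^*\le C\lambda. \tag{3.4}$$

All three conditions hold in the following cases:

* $p$ lies between two positive constants on a bounded semialgebraic set and vanishes elsewhere. Take $\lambda=1$ on that set and $0$ off it.
* $p$ is lognormal. Take $\lambda(z)=\min\{z,1/z\}$ for $z>0$, and $0$ otherwise.
* $p$ is a Student density with at least one degree of freedom. Take $\lambda(z)=(1+|z|)^{-r}$, with $r=0$ in the Cauchy case and $r$ a small positive rational otherwise.

Each condition passes to products of densities, with the product of the functions $\lambda$.

We first bound the multipliers. The small-value estimate in the proof is of a familiar kind; compare Carbery and Wright [**5**] for general polynomials.

**Lemma 3.1.** *Assume (3.1). There is a semialgebraic function $L\ge1$, defined almost everywhere on $\Omega$, with this property: wherever $L$ is defined and $Q(v,\cdot)$ is finite at some point, $Q(v,\cdot)$ is finite and $L(v)$-Lipschitz on its domain. Moreover,*

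$$\int_\Omega\min\{L,t\}\,dv\le C(1+\log t)^s\qquad(t\ge1). \tag{3.5}$$

*If (3.2) also holds, then $E^\nu L=O((\log\nu)^{s+2})$ almost surely.*

**Proof.** Put $L=1+\sum|N/\Delta|$, where $N$ runs over the minors of $H$, and $\Delta$ over the minors of $W$ that are not identically zero.

Fix $v$ as in the statement. If $W=0$, then $Q(v,\cdot)$ vanishes on its domain. Otherwise choose a maximal set $R$ of independent rows of $W$. For $x\in\operatorname{dom}Q(v,\cdot)$ the other equations in (1.2) are redundant. The dual polyhedron $\{\pi\mid W_R'\pi\le q\}$ is nonempty and contains no line. Thus, on its domain, $Q(v,\cdot)$ is the maximum of finitely many affine functions with gradients $q_S'W_{RS}^{-1}T_R$, where $W_{RS}$ is an invertible square submatrix. By the Schur complement formula, each component of such a gradient is, up to sign, a minor of $H$ divided by $\det W_{RS}$. This proves the Lipschitz bound.

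By (3.1), every minor of $H$ is *multi-affine* in $\zeta$, that is, affine in each variable separately. After multiplication by $\prod(1-|v_j|)$, it is bounded and multi-affine in $v$ on each orthant of $\Omega$. So (3.5) follows if, for every nonzero multi-affine $\Delta$,

$$\int_{(0,1)^s}\min\{1/|\Delta|,t\}\,dv\le C(1+\log t)^s .$$

We prove this by induction on $s$, the case $s=0$ being trivial. Write $\Delta=v_s\Delta_1+\Delta_0$, where $\Delta_0,\Delta_1$ do not involve $v_s$. If $\Delta_1\equiv0$, the induction hypothesis applies directly. Otherwise, with the other variables fixed, the set of $v_s\in(0,1)$ on which $|\Delta|<1/r$ has length at most $(2/r)\min\{r,1/|\Delta_1|\}$. The integral is therefore at most

$$1+\int_1^t\frac2r\,C(1+\log r)^{s-1}dr,$$

as required.

Finally, put $a_i=i(1+\log i)^{s+2}$. By (3.2) and (3.5), $\sum_iE\min\{L(\xi_i)/a_i,1\}<\infty$. Hence $\sum_iL(\xi_i)/a_i<\infty$ almost surely, and $\sum_{i\le\nu}L(\xi_i)=O(a_\nu)$. $\square$

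Next we show that the sampled constraints close in faster than this.

**Lemma 3.2.** *Assume (3.3) and $K\ne\emptyset$. Then $K$ is semialgebraic. For every ball $B$ meeting $K$ and every integer $k\ge1$, with probability one,*

$$e^\nu(B)\le(\log\nu)^{-k}\quad\text{for all large }\nu .$$

**Proof.** Let $I(x)=\{v\mid\lambda(v)>0,\ Q(v,x)=+\infty\}$. The density $p^*$ is positive exactly where $\lambda$ is. Thus a point $x\in K_1$ belongs to $K$ if and only if $I(x)$ has empty interior, and $K$ is semialgebraic.

All cubes below are closed, with sides parallel to the axes. Define

$$\theta(x)=\inf\{t\ge1\mid I(x)\cap\{\lambda\ge1/t\}\text{ contains a cube of side }1/t\}.$$

We claim that $\theta$ is bounded near each $x_0\in K_1\setminus K$. The domain of $Q(v,\cdot)$ is a polyhedron, hence closed. So the semialgebraic sets

$$\{v\mid\lambda(v)\ge1/j,\ \ d(x_0,\operatorname{dom}Q(v,\cdot))>1/j\}$$

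increase to $I(x_0)$, which has positive measure. One of them therefore contains a cube. That cube lies in $I(x)$ whenever $|x-x_0|\le1/j$, which proves the claim.

By compactness, the semialgebraic function

$$\Theta(r)=\sup\{\theta(x)\mid x\in K_1\cap B,\ d(x,K)\ge r\}$$

is finite for every $r>0$; we give it the value $1$ if the set is empty. Hence $\Theta(r)\le r^{-\kappa}$ for some $\kappa>0$ and all small $r$.

Put $t=(\log\nu)^{k\kappa+1}$, and consider the cubes of a grid of mesh $1/(2t)$ that lie in $\{\lambda\ge1/t\}$. There are at most $(4t)^s$ of them. By (3.3) with $\gamma=1/(2k\kappa+2)$, each has probability at least

$$(2t)^{-s}\exp(-\sqrt{\log\nu})\ge\nu^{-1/2}$$

for large $\nu$. The probability that one of them misses the first $\nu$ observations is at most $(4t)^s\exp(-\sqrt\nu)$, which is summable. Almost surely, then, all of them are hit for all large $\nu$.

For such $\nu$, let $x\in K_1\cap B$ with $d(x,K)\ge(\log\nu)^{-k}$. Then $\theta(x)<t$, so $I(x)$ contains one of these grid cubes. Thus $x\notin K^\nu$. $\square$

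It remains to find a minorant on $K$.

**Lemma 3.3.** *Assume (3.1)–(3.4) and $K\neq\emptyset$. If $Q^-(\cdot,x)$ is integrable for each $x\in K$, then (2.1) holds for every ball $B$ meeting $K$.*

**Proof.** We work on the semialgebraic set of $v$ where $\lambda>0$, $L$ is defined, and $Q(v,\cdot)$ is finite on $K$. This set has probability one, by the hypothesis and Lemma 3.1. The functions

$$m(v)=\max_{x\in K\cap B}Q^-(v,x),\qquad \phi=\min\{1,m/L\}$$

are semialgebraic. We must show that $Em<\infty$.

Given $\varepsilon\in(0,1]$, take a finite $\varepsilon/2$-net $\{x_i\}$ in $K\cap B$. Then $m\le\max_iQ^-(v,x_i)+\varepsilon L/2$, so

$$\varepsilon L\le m\le2\max_iQ^-(v,x_i)\quad\text{on }\{\phi\ge\varepsilon\}. \tag{3.6}$$

In particular, $m$ is integrable on $\{\phi=1\}$. Elsewhere $m=\phi L$.

Put $\psi=\phi\lambda$ and $U=\{\psi>0\}$. On $\{\psi\ge\varepsilon\}$ we have $\phi\ge\varepsilon$ and $\lambda\ge\varepsilon$, and $p^*$ is bounded below there by (3.3). Thus (3.6) gives the second condition in (2.3). The first follows from (3.5), because $\{L>t\}$ has measure at most $C(1+\log t)^s/t$. By (3.4) and Lemma 2.3,

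$$E[\phi L]\le C\int_U\psi L\,dv<\infty. \qquad\square$$

We can now prove the consistency theorem.

**Theorem 3.4.** *Suppose that the data of (1.1) have rank one, that their density satisfies (3.2) and (3.3), and that $K\ne\emptyset$. Suppose also that either*

*(a) $Q(\cdot,x)$ is integrable for each $x\in K$; or*

*(b) $Q^-(\cdot,x)$ is integrable for each $x\in K$, and (3.4) holds.*

*Then $\{E^\nu f\}$ is epi-consistent with limit $Ef$.*

**Proof.** In both cases $Q(\xi,\cdot)$ is almost surely finite at a point of $K$. By Lemma 3.1, $f$ has the Lipschitz property required in Lemma 2.2, with constant $|c|+L$. Lemma 3.1 and Lemma 3.2, with $k=s+3$, give (2.2). In case (b), Lemma 3.3 gives (2.1).

In case (a), take a simplex in $K$ of the same dimension as $K$, with vertices $x_i$ and barycenter $\bar x$. There is $\varepsilon>0$ such that $\bar x-\varepsilon(x-\bar x)$ lies in the simplex for all $x\in K\cap B$. For such $x$, convexity gives

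$$\varepsilon\,Q(\xi,x)\ge(1+\varepsilon)Q(\xi,\bar x)-\max_iQ(\xi,x_i).$$

The right side is integrable, so (2.1) holds again. Lemma 2.2 completes the proof. $\square$

**Remark.** If $K$ has the same dimension as $K_1$, the last argument gives a minorant on $K_1\cap B$. Case (a) then follows from Proposition 2.1 for any distribution. The content of case (a) lies in programs whose induced constraints lower the dimension, as in (1.3). Case (b) also allows the expected cost to be infinite on part or all of $K$.

Condition (3.3) excludes normal data, but it is needed only for the law from which one samples.

**Corollary 3.5.** *Suppose that the data have rank one, that $K\neq\emptyset$, and that (a) holds. Let $p=\rho\hat p$, where $\rho$ is positive and bounded and the density $\hat p$ satisfies (3.2) and (3.3). If the observations are drawn from $\hat p$, then the functions*

$$c'x+\frac1\nu\sum_{i=1}^\nu\rho(\xi_i)Q(\xi_i,x)+\delta_{K_1}(x)$$

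*epi-converge almost surely to $Ef$. In particular, if $p$ is a nondegenerate normal density, one may take for $\hat p$ a product of Cauchy densities.*

**Proof.** The two laws have the same null sets, and hence the same $K$. The function $\rho Q$ has the same domain as $Q$ and Lipschitz constant $CL$. Its expectation under $\hat p$ is that of $Q$ under $p$. The proof of case (a) now applies to $\rho Q$. $\square$

## 4. The Laws That Guarantee Epi-consistency.

In this section we show that the lower bound (3.3) is of exactly the right order. Let $\mu$ be a law on $\mathbb R$ whose support is an interval with endpoints $-\infty\le z_-<z_+\le\infty$. Define its right tail by

$$\tau_+(t)=\begin{cases}\mu((t,\infty))&\text{if } z_+=\infty,\\ \mu((z_+-1/t,z_+))&\text{if } z_+<\infty.\end{cases}$$

Define the left tail $\tau_-$ symmetrically, and put $\tau=\min\{\tau_-,\tau_+\}$. Call a program (1.1) a *$\mu$-program* if its data have rank one, the $\zeta_j$ are independent with law $\mu$, the set $K$ is nonempty, and $Q(\cdot,x)$ is integrable for each $x\in K$. The dimensions and the number of random variables are unrestricted.

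**Theorem 4.1.** *Let $\mu$ have a bounded unimodal density and a finite mean. Then every $\mu$-program is epi-consistent with limit $Ef$ if and only if*

$$\text{for every }\gamma>0,\qquad\tau(t)\ge\exp(-t^\gamma)\ \text{ for all large }t. \tag{4.1}$$

*If (4.1) fails, there is a $\mu$-program with $K_1=[0,1]^2$ and a unique solution such that, almost surely along a subsequence, the sample optimal values tend to $-\infty$ and the sample solutions converge to a nonoptimal point.*

Thus the uniform, triangular and lognormal laws guarantee epi-consistency. The normal, exponential and logistic laws do not.

**Proof.** *Sufficiency.* Assume (4.1). Write $p$ for the density of $\mu$, and $m_1$ for its first absolute moment. For large $z$, unimodality gives

$$zp(z)/2\le\mu([z/2,z])\le2m_1/z .$$

The same argument applies on the left, so (3.2) holds.

Let $\lambda(z)=\min\{1,\,z-z_-,\,z_+-z,\,1/|z|\}$ on $(z_-,z_+)$, and $\lambda=0$ elsewhere. For large $t$, the set $\{\lambda\ge1/t\}$ is an interval. The minimum of $p$ on it is attained at an endpoint beyond which $p$ decreases. By symmetry, suppose that this is the right endpoint.

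If $z_+<\infty$, then $p(z_+-1/t)\ge t\,\tau_+(t)$. If $z_+=\infty$, put $R=2m_1/\tau_+(t)$. Markov's inequality gives

$$\tau_+(t)/2\le\mu((t,R])\le R\,p(t),$$

so $p(t)\ge\tau_+(t)^2/(4m_1)$. In both cases (4.1) implies (3.3). Conditions (3.2) and (3.3) pass to products, and Theorem 3.4(a) applies.

*Necessity.* Suppose that (4.1) fails. After a change of sign if necessary, there are $\gamma>0$ and $t_j\to\infty$ with $\tau_+(t_j)\le\exp(-t_j^\gamma)$. Fix an integer $k>1/\gamma$ and a point $z_0\in(z_-,z_+)$. The density is bounded below near $z_0$.

Take $K_1=[0,1]^2$, first stage cost $x_2/2$, and independent variables $\zeta_0,\dots,\zeta_k$ with law $\mu$. The second stage minimizes $-y_k$ over $y\ge0$ subject to

$$|(\zeta_1-z_0)y_1|\le x_1,\qquad |(\zeta_i-z_0)y_i|\le y_{i-1}\quad(i=2,\dots,k),$$

and one further constraint:

$$\zeta_0x_1\le x_2\ \text{ if }z_+=\infty,\qquad x_1\le(z_+-\zeta_0)x_2\ \text{ if }z_+<\infty .$$

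Slack variables put this in the form (1.2). Each random variable occurs in one column of $H$, so the data have rank one.

Write the last constraint as $\eta x_1\le x_2$, where $\eta=\zeta_0$ or $\eta=1/(z_+-\zeta_0)$. Then $\eta$ is unbounded above, and $P(\eta>t)=\tau_+(t)$. With $Y=\prod_{i=1}^k|\zeta_i-z_0|^{-1}$, we have on $K_1$

$$Q(\xi,x)=\begin{cases}-Yx_1&\text{if }\eta x_1\le x_2,\\ +\infty&\text{otherwise.}\end{cases}$$

Hence $K=\{0\}\times[0,1]$ and $Q=0$ on $K$. This is a $\mu$-program, and its unique solution is the origin.

Put $A_\nu=E^\nu Y$ and $M_\nu=\max_{i\le\nu}\eta(\xi_i)$, so that $M_\nu\to\infty$ almost surely. When $M_\nu\ge1$ and $A_\nu>M_\nu/2$, the sample problem has

$$\text{the unique solution }(1/M_\nu,\,1)\quad\text{and the value}\quad\tfrac12-A_\nu/M_\nu. \tag{4.2}$$

Fix a small $r_0>0$, and integrate $Y$ over the event that $t^{-1/k}\le|\zeta_i-z_0|\le r_0$ for $i=1,\dots,k$. This gives $E\min\{Y,t\}\ge c_0(\log t)^k$ for some $c_0>0$ and all large $t$. Take $t=\nu^{1/4}$. By Hoeffding's inequality, the sample average of $\min\{Y,t\}$ falls below its mean by more than $1$ with probability at most $\exp(-2\sqrt\nu)$. So there is $c_1>0$ such that, almost surely,

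$$A_\nu\ge c_1(\log\nu)^k\quad\text{for all large }\nu. \tag{4.3}$$

Now let $\nu_j=\lfloor\exp(t_j^\gamma/2)\rfloor$. Then $P(M_{\nu_j}>t_j)\le\exp(-t_j^\gamma/2)$, which is summable once the sequence is thinned. Thus, almost surely,

$$M_{\nu_j}\le t_j\le C(\log\nu_j)^{1/\gamma}\quad\text{for all large } j .$$

Since $k>1/\gamma$, it follows that $A_{\nu_j}/M_{\nu_j}\to\infty$. By (4.2), the sample solutions tend to $(0,1)$ along $\nu_j$, and the values tend to $-\infty$. As $Ef(0,1)=1/2$, epi-consistency fails. $\square$

We close by returning to (1.3) and examining the remaining hypotheses.

**Example 4.2.** Problem (1.3) is the construction above with $k=1$ and $z_0=0$.

*Normal data.* Almost surely $M_\nu\le2\sqrt{\log\nu}$ for large $\nu$. By (4.2) and (4.3), the whole sequence of solutions converges to $(0,1)$, and the values tend to $-\infty$.

*Standard exponential data.* Here $P(Y>t)\sim1/t$, so $A_\nu/\log\nu\to1$ in probability ([**7**], Section VII.7). Also $M_\nu/\log\nu\to1$ in probability. The sample optimal values therefore converge in probability to $-1/2$, although the true value is $0$.

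*Student data,* with at least one degree of freedom. Theorem 3.4 applies, and the solutions converge almost surely to the origin. Yet any open set $O$ meeting $K$ contains a segment $[0,r]\times\{r'\}$ with $r,r'\in(0,1]$. The point of this segment with $x_1=\min\{r,\,r'/\max\{1,M_\nu\}\}$ belongs to $K^\nu$, so

$$\inf_OE^\nu f\le\tfrac12-x_1A_\nu .$$

Here $x_1>0$ is independent of $A_\nu$, and $EA_\nu=\infty$. Thus no $E^\nu f$ has an integrable minorant near any feasible point.

**Example 4.3.** The rank condition cannot be dropped, even for uniform data. Let $\zeta_1,\zeta_2,\zeta_3$ be independent and uniform on $(0,1)$. Keep the same first stage, and minimize $-y_2$ over $y\ge0$ subject to

$$\zeta_1y_1\le x_1,\qquad\zeta_1y_2\le y_1,\qquad x_1\le(\zeta_2+\zeta_3)x_2 .$$

Only $\zeta_1$ enters with rank two. Now $Y=\zeta_1^{-2}$ and $\eta=1/(\zeta_2+\zeta_3)$, and again $Q=0$ on $K=\{0\}\times[0,1]$.

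By the Borel–Cantelli lemma, almost surely for large $\nu$, some observation has $\zeta_1\le\nu^{-9/10}$ and all have $\zeta_2+\zeta_3\ge\nu^{-2/3}$. Hence $A_\nu\ge\nu^{4/5}$ and $M_\nu\le\nu^{2/3}$, and (4.2) shows that epi-consistency fails.

Treating $\zeta_1^2$ as a single variable gives a rank one program with the same $Q$. Its density satisfies (3.3) but is unbounded, so (3.2) cannot be dropped either.

**Example 4.4.** Finiteness of the expected cost at one point, which suffices in the fixed recourse theorem of [**9**], does not suffice here. Let $\zeta$ be uniform on $(-1,1)$, let $K_1=[0,1]$ and $c=0$, and put

$$Q(\xi,x)=\inf\{y_1-y_2\mid\zeta(y_1-y_2)=x,\ y\ge0\}=x/\zeta .$$

Conditions (3.1)–(3.4) hold, and $Q(\xi,0)=0$. But $1/\zeta$ is symmetric and not integrable, so its sample averages almost surely have liminf $-\infty$ and limsup $+\infty$. No epi-limit exists. The integrability of $Q^-$ in Theorem 3.4 excludes this case.
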